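# The Approximation Threshold for Unconstrained Pricing under GEV Models with Unequal Price Sensitivities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller who sets unconstrained prices for substitutable products under a *generalized extreme value* (GEV) choice model in which the no-purchase option has a nest of its own. The problem is known to be tractable when all products have the same price sensitivity. We determine its worst-case approximability when the sensitivities may differ by a factor of $\kappa$.

For every $\kappa$ we identify a constant $\rho(\kappa)$ such that a fraction $\rho(\kappa)-\varepsilon$ of the optimal profit can be obtained with polynomially many evaluations of the model, while obtaining $\rho(\kappa)+\varepsilon$ is NP-hard. The hardness holds for *cross-nested logit* models with large but constant scale parameters, and $\rho(\kappa)<1$ for every $\kappa>1$.

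The constant is tied to the Shannon capacity $C(\kappa)$ of the channel that multiplies an input in $[1,\kappa]$ by exponential noise. An explicit one-parameter family of markups earns a fraction $e^{-C(\kappa)}$ of the optimal profit. This guarantee is exactly optimal for $\kappa\le 3+2\sqrt2$, and asymptotically optimal as $\kappa\to\infty$. In particular $\rho(2)\approx0.9473$, and $\rho(\kappa)\sim e^{1+\gamma}/\ln\kappa$, where $\gamma$ is Euler's constant.

## 1 Introduction

A seller chooses the prices $x_1,\dots,x_n\in\mathbb R$ of $n$ products with unit costs $c_i$. Product $i$ has attraction $y_i=e^{d_i-b_ix_i}$, where $b_i>0$ is its price sensitivity. Substitution is described by a GEV generating function $G$, whose partial derivatives we write as $G_i$. The pricing problem is

$$\Pi^*=\sup_{\mathbf x\in\mathbb R^n}\Big\{\Pi(\mathbf x)=\sum_{i=1}^n(x_i-c_i)\frac{y_iG_i(\mathbf y)}{1+G(\mathbf y)}\Big\}.\tag{1}$$

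The term 1 in the denominator is the no-purchase option, which is alone in its nest throughout this paper.

Keller [17] asked whether GEV pricing can be solved efficiently when the $b_i$ differ. He singled out the ratio $\max_{i,j}b_i/b_j$ as the parameter that should control the answer, whatever the nesting structure. He argued that the problem is well behaved when this ratio is below two, and conjectured that a simple fixed-point iteration finds the global optimum for all parameters. Different commission rates across products have the same effect as different sensitivities [17, Section 3.5.1], so the question also arises when customers respond to all prices alike.

### 1.1 Contributions

We find the best guarantee that a polynomial-time algorithm can offer as a function of this ratio. The constant $\rho(\kappa)$ and the capacities $C(\kappa)$ and $C_2(\kappa)$ are defined in Section 2.

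**Theorem 1.1.** *Fix $\kappa>1$ and $\varepsilon>0$, and consider the instances of (1) with $\max_{i,j}b_i/b_j\le\kappa$.*

*(i) Under every GEV model, prices earning at least $(\rho(\kappa)-\varepsilon)\Pi^*$ can be found with polynomially many evaluations of $G$ and its gradient.*

*(ii) Unless $P=NP$, no polynomial-time algorithm always earns $(\rho(\kappa)+\varepsilon)\Pi^*$. This holds for cross-nested logit models whose nest sizes and scale parameters are bounded in terms of $\kappa$ and $\varepsilon$.*

*(iii) The threshold satisfies*
$$e^{-C(\kappa)}\le\rho(\kappa)\le\min\Big\{e^{-C_2(\kappa)},\ \frac{e^{1+\gamma}}{\ln\kappa}\Big\}<1 .$$

*(iv) If $\kappa\le3+2\sqrt2$, then $\rho(\kappa)=e^{-C(\kappa)}$. As $\kappa\to\infty$, $\rho(\kappa)\sim e^{-C(\kappa)}\sim e^{1+\gamma}/\ln\kappa$.*

The algorithm in (i) enumerates a list whose length is constant but very large. The lower bound in (iii) comes from a much simpler rule:

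$$x_i=c_i+\lambda+\mathbb E\,[h(s+b_iX)],\qquad X\sim\mathrm{Exp}(1).\tag{2}$$

Here $\lambda$ solves one scalar equation, and the function $h$ depends only on the sensitivities. **Trying $O(\varepsilon^{-1}\ln(\kappa/\varepsilon))$ values of $s$ earns a fraction $e^{-C(\kappa)}-\varepsilon$ of the optimal profit under every GEV model.** Table 1 summarizes the thresholds.

| Sensitivities | Best polynomial-time ratio | Attained by | Sec. |
|---|---|---|---|
| Ratio at most $\kappa$ | $\rho(\kappa)$ | Enumeration | 6.2, 8 |
| Two values with rational ratio $\kappa$ | $e^{-C_2(\kappa)}$ | Rule (2) | 7.1 |
| Ratio at most $\kappa\le3+2\sqrt2$ | $e^{-C(\kappa)}$ | Rule (2) | 7.2 |
| Ratio at most $\kappa$, $\kappa\to\infty$ | $(e^{1+\gamma}+o(1))/\ln\kappa$ | Rule (2) | 7.3 |

Table 1: Thresholds for problem (1), up to an arbitrary $\varepsilon$, assuming $P\ne NP$.

We do not prove that $\rho(\kappa)=e^{-C(\kappa)}$ for all $\kappa$. For $\kappa>3+2\sqrt2$, the threshold is given by the extremal problem of Definition 2.3 and bounded as in (iii).

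### 1.2 Organization

Section 2 defines the models and the constants. Section 3 reviews related work, and Section 4 outlines the proofs. Sections 5 and 6 give the algorithms, Section 7 the worst-case models, and Section 8 the hardness result.

## 2 The Family of GEV Discrete Choice Models

A *GEV generating function* is a continuous function $G:\mathbb R^n_+\to\mathbb R_+$ that is homogeneous of degree one and unbounded in each coordinate. On the positive orthant it is positive, and its partial derivatives with respect to $k$ distinct variables are continuous, non-negative for odd $k$ and non-positive for even $k$.

**Example 2.1.** The *cross-nested logit* (CNL) model has
$$G(\mathbf y)=\sum_m\Big(\sum_i(\alpha_{im}y_i)^{\mu_m}\Big)^{1/\mu_m},$$
with weights $\alpha_{im}\ge0$ and scale parameters $\mu_m\ge1$. The usual normalization $\sum_m\alpha_{im}=1$ can be absorbed into $d_i$. Disjoint nests give the *nested logit* (NL) model, and $\mu_m=1$ gives the *multinomial logit* (MNL) model.

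We write $w_i=1/b_i$, and define

$$R_G(\mathbf t)=\sum_iw_it_ie^{-t_i}G_i(e^{-\mathbf t}),\qquad U_G=G(\mathbf w)/e .$$

Section 5 reduces the pricing problem to maximizing a function of the form $R_G$.

### 2.1 Type Models

A *type model* consists of positive numbers $w_1,\dots,w_K$ and a measure $P$ on *types* $\mathbf a\in\mathbb R_+^K$, with $0<\int\max_ja_j\,dP<\infty$. Given $\mathbf t\in[0,\infty]^K$, type $\mathbf a$ chooses a product maximizing $a_je^{-t_j}$, with ties resolved in the seller's favor. It yields

$$r(\mathbf a,\mathbf t)=\max\big\{w_jt_j\,a_je^{-t_j}\ :\ a_je^{-t_j}=\max_ka_ke^{-t_k}\big\},$$

where $te^{-t}=0$ at $t=\infty$. Set

$$R_P(\mathbf t)=\int r(\mathbf a,\mathbf t)\,dP,\qquad U_P=\frac1e\int\max_jw_ja_j\,dP .$$

The quantity $U_P$ is the value of choosing $\mathbf t$ separately for each type.

For a GEV generating function, $\exp(-G(e^{-\mathbf u}))$ is a max-stable distribution function of $\mathbf u$ [23]. The spectral representation of such distributions [28, Proposition 5.11] therefore gives a finite measure $P$ on $[0,1]^n$ with

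$$G(\mathbf y)=\int\max_ia_iy_i\,dP(\mathbf a).\tag{3}$$

In particular, $G$ is convex and nondecreasing.

**Lemma 2.2.** *If $G$ and $P$ are related by (3), then $U_G=U_P$, and $R_G(\mathbf t)=R_P(\mathbf t)$ for finite $\mathbf t\ge\mathbf 0$.*

*Proof.* The first claim is (3) at $\mathbf y=\mathbf w$. For the second, put $y_i=e^{-t_i+\theta w_it_i}$ in (3) and take right derivatives at $\theta=0$, using dominated convergence. ∎

**Definition 2.3.** The constant $\rho(\kappa)$ is the infimum of $\sup_{\mathbf t}R_P(\mathbf t)/U_P$ over all type models, with any number of products, that satisfy $\max_{i,j}w_i/w_j\le\kappa$.

### 2.2 The Capacity of a Set of Sensitivities

Let $f_w(s)=we^{-ws}$ for $s\ge0$. This is the density of $bX$ when $w=1/b$. For a probability vector $\nu$ on a finite set $W\subset(0,\infty)$, define

$$\psi=\sum_{w\in W}\nu_wf_w,\qquad D(w)=\int_0^\infty f_w\ln\frac{f_w}{\psi},\qquad I(\nu)=\sum_{w\in W}\nu_wD(w).$$

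The *capacity* of $W$ is $C(W)=\max_\nu I(\nu)$. It does not change when $W$ is rescaled. We let $C(\kappa)$ be the supremum of $C(W)$ over finite $W\subset[1,\kappa]$, and $C_2(\kappa)=C(\{1,\kappa\})$.

We use two standard facts [18].

- A maximizing $\nu$ satisfies $D(w)\le C(W)$ for all $w\in W$.
- For any density $q$, we have $C(W)\le\max_{w\in W}\int f_w\ln(f_w/q)$.

## 3 Literature Review: Pricing with Unequal Sensitivities

Under the MNL model the profit is concave in the market shares for any sensitivities [7]. Li and Huh [21] prove this for NL models with equal sensitivities within each nest, and Gallego and Wang [14] allow a bounded variation. Huh and Li [16] and Li and Webster [22] give sufficient conditions for unique optimal prices under multistage NL and paired combinatorial logit models. Rayfield et al. [26] give an approximation scheme for two-level NL models.

For the whole GEV family, Zhang et al. [29] solve the problem when all sensitivities are equal. Pham and Mai develop global optimization methods for constrained generalized nested logit [24] and NL [25] models. Zhu et al. [30] prove NP-hardness for finite mixtures of logits with discrete prices. We know of no earlier hardness result for (1).

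Theorem 3.5 of [17] asserts that the NL profit is concave in the market shares whenever the ratio of the sensitivities is at most two. That assertion is incorrect, as Example B.1 shows, and we do not use it. Theorem 1.1 also shows that, unless $P=NP$, no polynomial-time method can have the global optimality conjectured in [17].

The closest guarantee that we know is due to Gallego and Berbeglia [13], who extend a result of Berbeglia and Joret [3]. Under substitution conditions, they bound the loss from uniform pricing by a factor of one plus the logarithm of the spread of the optimal prices. For (1) this gives the fraction $1/(1+\ln\kappa)$, which is $0.59$ at $\kappa=2$. For large $\kappa$, rule (2) improves on it by the factor $e^{1+\gamma}\approx4.84$. It also improves on the guarantee of any constant-markup rule by a factor of at least $e^\gamma-o(1)$ (Example B.2).

We borrow several tools.

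- The parametric reformulation is Dinkelbach's [6], and is applied to GEV pricing in [17, 29].
- The rounding in Section 6.2 adapts an argument of Nisan, reported in [5].
- Lemma 8.1 is a bounded-size form of the hardness of agnostically learning disjunctions, due to Feldman and coauthors [10, 11, 12]. Its proof follows their approach, which builds on Feige's [9].
- The channel of Section 2.2 is the peak-limited noncoherent Rayleigh fading channel. Its optimal inputs are studied in [1, 8], and its large-$\kappa$ asymptotics are known [19]. We include short proofs of the two estimates that we need.

Integrating a profit guarantee along a path is reminiscent of the continuous greedy method [4]. Our worst-case models play the role that equal-revenue distributions play in robust pricing, for example in [20].

## 4 Outline of the Proofs

Section 5 removes the denominator in (1). It shows that a list of vectors $\mathbf t$ that always achieves a fraction of $U_G$ gives the same fraction of $\Pi^*$.

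Section 6 constructs two such lists. The first follows a path along which the profit of each type is the derivative of its best attraction (Theorem 6.1). The second groups the products by sensitivity and enumerates (Theorem 6.3).

Section 7 bounds $\rho(\kappa)$ from above with two explicit type models. Section 8 turns any type model into a family of CNL instances. In these instances, a solution of an NP-hard problem would let the seller offer each type only its most profitable product. If no solution exists, all types face nearly the same distribution of prices.

## 5 A Reformulation of the Pricing Problem

For $\lambda\in\mathbb R$, define the generating function
$$G^\lambda(\mathbf z)=G\big((e^{d_i-b_i(c_i+\lambda)}z_i)_i\big),$$
and let $H(\lambda)=U_{G^\lambda}$. The function $H$ is positive, continuous and nonincreasing. For $\beta\in(0,1]$, the equation $\lambda=\beta H(\lambda)$ thus has a unique root $\lambda_\beta>0$.

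**Lemma 5.1.** *We have $\Pi^*\le\lambda_1$, and*
$$\lambda_\beta\ge\max\Big\{\beta\lambda_1,\ \lambda_1-\frac{\ln(1/\beta)}{b_{\min}}\Big\}.$$
*If $\lambda\le\lambda_\beta$ and $R_{G^\lambda}(\mathbf t)\ge\beta U_{G^\lambda}$, then the prices $x_i=c_i+\lambda+w_it_i$ earn at least $\lambda$.*

*Proof.* At these prices, Euler's identity $\sum_iy_iG_i=G$ gives

$$(1+G(\mathbf y))(\Pi(\mathbf x)-\lambda)=R_{G^\lambda}(\mathbf t)-\lambda .\tag{4}$$

The last claim follows, because $\beta H(\lambda)\ge\lambda$ for $\lambda\le\lambda_\beta$.

For any generating function and any real $\mathbf t$, the bound $te^{-t}\le1/e$, convexity and homogeneity give
$$R_G(\mathbf t)\le\mathbf w^\top\nabla G(e^{-\mathbf t})/e\le U_G .$$
Taking $\lambda=\lambda_1$ in (4) shows that $\Pi^*\le\lambda_1$.

Finally, $\beta H(\beta\lambda_1)\ge\beta\lambda_1$. Also $H(\lambda_1-\theta)\ge e^{b_{\min}\theta}\lambda_1$ for $\theta\ge0$. These give the two lower bounds on $\lambda_\beta$. ∎

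Since $H(\theta)\ge e^{-b_{\max}\theta}H(0)$ for $\theta\ge0$, the root $\lambda_\beta$ lies between $\min\{1/b_{\max},\beta H(0)/e\}$ and $\beta H(0)$. Bisection therefore finds $\lambda\in[(1-\varepsilon)\lambda_\beta,\lambda_\beta]$ with $O(\ln(1/\varepsilon)+\ln(2+b_{\max}H(0)))$ evaluations of $G$.

## 6 Algorithms for GEV Models

### 6.1 A One-Parameter Family of Markups

Fix $\nu$ on $W=\{w_1,\dots,w_n\}$, with mixture density $\psi$, and let $h=-\psi'/\psi$. A mixture of exponentials is log-convex, so $h$ is nonincreasing. Its values lie in $[w_{\min},w_{\max}]$. For $s\ge0$, define

$$t_i(s)=\int_0^\infty e^{-w_iu}h(s+u)\,du,\qquad m_i(s)=w_it_i(s)=\mathbb E\,h(s+b_iX),$$

and $z_i(s)=\psi(s)e^{-t_i(s)}$. Each $m_i$ is nonincreasing, with values in $[w_{\min},w_{\max}]$.

Integration by parts shows that $\ln z_i(s)=\mathbb E\ln\psi(s+b_iX)$. Since $\int f_w\ln f_w=\ln w-1$, it follows that

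$$z_i'(s)=-m_i(s)z_i(s),\qquad z_i(0)=\frac{w_i}{e}\,e^{-D(w_i)} .\tag{5}$$

**Theorem 6.1.** *For every type $\mathbf a$,*
$$\int_0^\infty\psi(s)\,r(\mathbf a,\mathbf t(s))\,ds=\max_i\frac{w_ia_i}{e}\,e^{-D(w_i)} .$$
*Consequently $\sup_sR_P(\mathbf t(s))\ge e^{-C(W)}U_P$ when $\nu$ attains the capacity, and $\rho(\kappa)\ge e^{-C(\kappa)}$.*

*Proof.* The function $M(s)=\max_ia_iz_i(s)$ is locally Lipschitz and tends to zero. The products attaining this maximum are exactly those that type $\mathbf a$ may choose at $\mathbf t(s)$. By (5), the left derivative of $M$ is minus the largest value of $m_ia_iz_i$ among them, which is $-\psi(s)r(\mathbf a,\mathbf t(s))$. Integrating over $s$ gives the identity.

Now integrate over $P$, and use that $\psi$ is a probability density and $D(w_i)\le C(W)$. ∎

The supremum can be replaced by a short search, with no smoothness assumption on the model. For $\varepsilon\in(0,1/3]$, let $s_0=0$ and $s_k=\varepsilon b_{\min}(1+\varepsilon)^{k-1}$ for $k\ge1$. Stop at the first $N$ with $s_N\ge b_{\max}\ln(1/\varepsilon)$, so that $N=O(\varepsilon^{-1}\ln(\kappa/\varepsilon))$.

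**Corollary 6.2.** *Let $\nu$ attain $C(W)$, and put $\beta=e^{-C(W)}/(1+3\varepsilon)$. Under every GEV model, one of the price vectors (2) with $\lambda=\lambda_\beta$ and $s\in\{s_0,\dots,s_N\}$ earns at least*
$$\max\Big\{\beta\,\Pi^*,\ \Pi^*-\frac{C(W)+3\varepsilon}{b_{\min}}\Big\}.$$

*Proof.* Fix a type, write $r_k=r(\mathbf a,\mathbf t(s_k))$, and let product $i$ attain $r_k$. Since $m_iz_i$ is nonincreasing,

$$M(s_k)-M(s_{k+1})\le a_iz_i(s_k)-a_iz_i(s_{k+1})\le(s_{k+1}-s_k)\psi(s_k)\,r_k .$$

Since $m_i\ge1/b_{\max}$, we also have $M(s_N)\le b_{\max}\psi(s_N)r_N$. Thus $M(0)$ is at most a non-negative combination of $r_0,\dots,r_N$ whose weights do not depend on the type. We bound the sum of the weights in three parts.

- The weight for $k=0$ is $s_1\psi(0)\le\varepsilon$.
- The weights for $1\le k<N$ sum to at most $1+\varepsilon$, because $\psi$ is decreasing and $s_{k+1}-s_k\le(1+\varepsilon)(s_k-s_{k-1})$.
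- The last weight is at most $e^{-s_N/b_{\max}}\le\varepsilon$, because $f_w(s)$ decreases in $w$ when $ws\ge1$.

Integrating over $P$ gives $\max_kR_P(\mathbf t(s_k))\ge\beta U_P$. Apply Lemma 2.2 to $G^\lambda$, and then Lemma 5.1. ∎

The vectors $\mathbf t(s_k)$ depend on neither the costs, the qualities nor the nesting structure. They can be computed once for a given set of sensitivities.

### 6.2 Attaining the Threshold for Every Ratio

**Theorem 6.3.** *Let $\varepsilon>0$, and suppose that $\max_{i,j}w_i/w_j\le\kappa$. From $\mathbf w$ one can construct a list of vectors $\mathbf t$, of length depending only on $\kappa$ and $\varepsilon$, such that every GEV generating function satisfies $R_G(\mathbf t)\ge(\rho(\kappa)-\varepsilon)U_G$ for some member of the list.*

*Proof.* Both $R_G$ and $U_G$ scale linearly with $\mathbf w$, so assume $w_{\max}=1$. Fix a small rational $\eta>0$, and let $P$ satisfy (3).

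Round each $w_i$ down to a number of the form $w_{\min}(1+\eta)^l$. This divides the products into $K\le1+\ln\kappa/\ln(1+\eta)$ classes, with rounded values $\tilde w_j\in[1/\kappa,1]$. Replace each type by its maximum over each class, to obtain a type model $\tilde P$ with $K$ products. Then $U_{\tilde P}\ge U_G/(1+\eta)$. If $\mathbf t\ge\mathbf 0$ is finite and constant on classes, Lemma 2.2 gives $R_G(\mathbf t)\ge R_{\tilde P}(\mathbf t)$.

Let $\tau$ be the least multiple of $\eta^2$ that is at least $\kappa/\eta$. The list consists of all vectors that are constant on classes and have entries in $\{0,\eta^2,2\eta^2,\dots,\tau\}$.

By Definition 2.3, some $\mathbf t\in[0,\infty]^K$ has $R_{\tilde P}(\mathbf t)\ge(\rho(\kappa)-\eta)U_{\tilde P}$. Write $m_j=\tilde w_jt_j$. Let $t'_j$ be the smaller of $\tau$ and $(1-\eta\tilde w_j)t_j$ rounded up to a multiple of $\eta^2$. We claim that every type of $\tilde P$ satisfies

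$$r(\mathbf a,\mathbf t')\ge(1-\eta)e^{-\eta^2}r(\mathbf a,\mathbf t)-\eta\kappa\max_j\tilde w_ja_j .\tag{6}$$

We may assume that $r(\mathbf a,\mathbf t)>0$. Let $j$ attain it. If $m_j>1/\eta$, then $t_je^{-t_j}\le1/t_j<\eta$, and the right side of (6) is negative.

Otherwise, let $k$ be chosen at $\mathbf t'$. Then
$$a_ke^{-t'_k}\ge a_je^{-t'_j}\ge e^{-\eta^2}a_je^{-t_j}.$$
If $t'_k=\tau$, then $\tilde w_kt'_k\ge1/\eta\ge m_j$. If $t'_k<\tau$, comparing the two choices gives
$$\eta m_k\ge t_k-t'_k\ge t_j-t'_j\ge\eta m_j-\eta^2 .$$
In both cases $\tilde w_kt'_k\ge(1-\eta)m_j-\eta$. Since $a_j\le\kappa\tilde w_ja_j$, this proves (6).

Integrating (6) gives
$$R_{\tilde P}(\mathbf t')\ge\big[(1-\eta)e^{-\eta^2}(\rho(\kappa)-\eta)-e\eta\kappa\big]U_{\tilde P}.$$
The result follows for sufficiently small $\eta$. ∎

Together with Lemma 5.1 and the bisection that follows it, this proves Theorem 1.1(i).

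## 7 Worst-Case Type Models

### 7.1 Two Sensitivities

**Theorem 7.1.** *For any $w_1<w_2$ there is a type model with $\sup_{\mathbf t}R_P(\mathbf t)\le1$ and $U_P\ge e^{C(\{w_1,w_2\})}$. Hence $\rho(\kappa)\le e^{-C_2(\kappa)}<1$ for $\kappa>1$.*

*Proof.* The function $I$ vanishes at the two point masses and is positive between them. So the capacity is positive, and a maximizing $\nu$ has $\nu_1,\nu_2>0$. We use the notation of Section 6.1 for this $\nu$.

The function $h$ decreases strictly to $w_1$, so $w_1<m_1(s)<m_2(s)<w_2$. Define
$$g_j(s)=\nu_je^{-w_js}/z_j(s).$$
By (5), $g_j'=(m_j-w_j)g_j$. Thus $g_1$ increases and $g_2$ decreases. As $s\to\infty$ we have $t_1(s)\to1$, and so $g_1\to e/w_1$ and $g_2\to0$. Moreover,

$$\sum_jg_j'(s)z_j(s)=\sum_j\nu_je^{-w_js}(m_j(s)-w_j)=\int_s^\infty\psi h-\psi(s)=0 .\tag{7}$$

Let $P$ consist of a unit atom at $(g_1(0),0)$ and the types $(g_1'(s),-g_2'(s))$, with $s>0$ distributed by Lebesgue measure.

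By (7), type $s$ has $a_1/a_2=z_2(s)/z_1(s)$, which decreases strictly in $s$. Fix $\mathbf t\ne(\infty,\infty)$. There is then a cutoff $\sigma\in[0,\infty]$ such that types $s<\sigma$ choose product 1 and types $s>\sigma$ choose product 2. Therefore
$$R_P(\mathbf t)=\sum_jg_j(\sigma)\,w_jt_je^{-t_j}.$$

If $\sigma=\infty$, this is at most $g_1(\infty)w_1/e=1$. Otherwise type $\sigma$ weakly prefers product 2, which means that
$$\sum_jg_j(\sigma)(m_j(\sigma)-w_j)e^{-t_j}\le0 .$$
Subtracting this quantity from $R_P(\mathbf t)$ and using $(1+u)e^{-u}\le1$, we obtain

$$R_P(\mathbf t)\le\sum_jg_j(\sigma)w_j\big(1+t_j-t_j(\sigma)\big)e^{-t_j}\le\sum_jg_j(\sigma)w_je^{-t_j(\sigma)}=\sum_j\frac{\nu_jf_{w_j}(\sigma)}{\psi(\sigma)}=1 .$$

To bound $U_P$, use product 1 for the atom and product 2 for every other type. By (5) and Jensen's inequality,

$$U_P\ge\frac{w_1g_1(0)+w_2g_2(0)}e=\sum_j\nu_je^{D(w_j)}\ge e^{I(\nu)} .\qquad∎$$

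### 7.2 Moderate Ratios

**Proposition 7.2.** *If $1<\kappa\le3+2\sqrt2$, then $C(\kappa)=C_2(\kappa)$.*

*Proof.* Let $\nu$ attain the capacity of $\{1,\kappa\}$, and consider $D(w)$ for all $w\in[1,\kappa]$. It suffices to show that $D$ is largest at an endpoint.

Integration by parts gives $D(w)=\ln w-1-\ln\psi(0)+\int_0^\infty e^{-wu}h(u)\,du$. Hence
$$D'(w)=\int_0^\infty e^{-wu}(1-uh(u))\,du .$$
The function $1-uh(u)$ has the sign of
$$\nu_1e^{-u}(1-u)+\nu_2\kappa e^{-\kappa u}(1-\kappa u).$$
It is positive for $u\le1/\kappa$ and negative for $u\ge1$. In between, it is positive exactly when $(1-u)e^{(\kappa-1)u}/(\kappa u-1)$ exceeds $\kappa\nu_2/\nu_1$. The logarithmic derivative of this expression is

$$\kappa-1-\frac1{1-u}-\frac1{u-1/\kappa}\le\kappa-1-\frac{4\kappa}{\kappa-1}\le0 .$$

So $1-uh(u)$ changes sign once, from positive to negative, at some $u_0$. Then
$$e^{wu_0}D'(w)=\int_0^\infty e^{w(u_0-u)}(1-uh(u))\,du$$
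is increasing in $w$. Hence $D$ has no interior maximum. ∎

For $\kappa=2$, substitute $v=e^{-s}$ and write $p=\nu_2$. This gives

$$I(\nu)=p\big(\ln2-\tfrac12\big)-\sum_{k\ge1}\frac{p^{2k}}{(2k-1)(2k)(2k+1)} .$$

The maximum is approximately $0.05415$, at $p\approx0.5426$. Thus $\rho(2)\approx0.9473$.

### 7.3 Large Ratios

The next model uses the exponential integrals
$$E_1(v)=\int_v^\infty\frac{e^{-u}}u\,du,\qquad E_2(v)=\int_v^\infty E_1(u)\,du .$$
The function $E_2$ is a decreasing bijection from $(0,\infty)$ onto $(0,1)$, and $E_2(v)\le e^{-v}$. Let
$$A(v)=v\exp\big(e^vE_1(v)\big).$$
Then $(\ln A)'=e^vE_1(v)>0$ and $A(v)=O(1+v)$. Since $E_1(v)=-\gamma-\ln v+O(v)$ near zero, $A(0+)=e^{-\gamma}$.

**Theorem 7.3.** *For every $\kappa>1$, $\rho(\kappa)\le e^{1+\gamma}/\ln\kappa$.*

*Proof.* Take $w_j=\kappa^{j/K}$ for $j=0,\dots,K$. Index the types by $\theta>0$, with measure $d\theta/\theta^2$. If $w_j\ge\theta$, set $a_j(\theta)=0$. Otherwise set $a_j(\theta)=A(v_j)$, where $v_j$ solves $E_2(v_j)=w_j/\theta$. Since $v_j\le\ln\theta$, the integrability condition holds. Differentiating,

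$$\theta\,\frac{d\ln a_j}{d\theta}=e^{v_j}E_2(v_j)\qquad(\theta>w_j).\tag{8}$$

Fix $\mathbf t$, and let $u(\theta)=\max_ja_j(\theta)e^{-t_j}$. This function is nondecreasing, and locally Lipschitz away from the points $w_j$. Types with $u=0$ yield nothing.

Consider a point $\theta\notin\{w_0,\dots,w_K\}$ at which $u$ is positive and differentiable. Let $j$ be any product chosen there, and write $v=v_j$. By (8), $\theta u'=u\,e^vE_2(v)$. Also $w_j=\theta E_2(v)$, and
$$t_j=\ln\frac{A(v)}u=e^vE_1(v)+\ln\frac vu .$$
Hence

$$\frac{w_jt_ju}{\theta^2}=u'\Big(E_1(v)+e^{-v}\ln\frac vu\Big)\le u'E_1(u).$$

The inequality holds because $E_1$ is convex as a function of $\ln v$, with slope $-e^{-v}$. Integrating over $\theta$ gives $R_P(\mathbf t)\le\int_0^\infty E_1=1$.

For each $\theta\in(1,\kappa]$, some $w_j$ lies in $[\theta\kappa^{-1/K},\theta)$, and its $a_j$ is at least $e^{-\gamma}$. Therefore $U_P\ge\kappa^{-1/K}e^{-1-\gamma}\ln\kappa$. Let $K\to\infty$. ∎

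**Proposition 7.4.** *As $\kappa\to\infty$, $C(\kappa)\le\ln\ln\kappa-1-\gamma+o(1)$.*

*Proof.* Put $\ell=\ln\kappa$. The logarithm of a sample from $f_w$ is $Z-\ln w$, where $Z=\ln X$ has differential entropy $1+\gamma$. Compare its law with the density
$$q(y)=\frac{\exp\big(-\mathrm{dist}(y,[-\ell,0])/\sqrt\ell\big)}{\ell+2\sqrt\ell}.$$
For $w\in[1,\kappa]$, the relative entropy is at most $-1-\gamma+\ln(\ell+2\sqrt\ell)+\mathbb E|Z|/\sqrt\ell$. Apply the second fact of Section 2.2. ∎

Theorems 6.1, 7.1 and 7.3 prove Theorem 1.1(iii). Propositions 7.2 and 7.4 then give (iv).

## 8 Hardness under CNL Models

We start from a problem about two distributions of small sets.

**Lemma 8.1.** *For every $\delta\in(0,1)$ there are an integer $L$ and a polynomial-time reduction with the following properties. It maps a Boolean formula to a finite set $\Omega$ and two explicitly listed rational distributions $\mathcal H$ and $\mathcal M$ on subsets $S\subset\Omega$ of size at most $L$.*

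*(i) If the formula is satisfiable, some $T\subset\Omega$ has $\Pr_{\mathcal H}[S\cap T\ne\emptyset]=1$ and $\Pr_{\mathcal M}[S\cap T\ne\emptyset]\le\delta$.*

*(ii) Otherwise, these two probabilities differ by at most $\delta$ for every $T\subset\Omega$.*

*Proof.* See Appendix A. ∎

**Theorem 8.2.** *Suppose that a type model with rational $w_1,\dots,w_K$ satisfies $\sup_{\mathbf t}R_P(\mathbf t)\le\rho_0U_P$, and let $\varepsilon\in(0,1/3)$ be rational. For some rational $\xi>0$, it is NP-hard to distinguish $\Pi^*\ge(1-3\varepsilon)\xi$ from $\Pi^*\le(\rho_0+3\varepsilon)\xi$.*

*The instances are CNL models with zero costs, sensitivities in $\{1/w_1,\dots,1/w_K\}$, nests of bounded size and one constant scale parameter.*

*Proof.* Scale $P$ so that $U_P=1$. The integrands defining $R_P$ and $U_P$ are homogeneous of degree one in $\mathbf a$. We may therefore assume that $P$ is a finite measure on the cube $Q=[0,1]^K$.

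We write $r$ as a function of $\mathbf z=e^{-\mathbf t}\in Q$. With $\varphi(z)=z\ln(1/z)$ and $\varphi(0)=0$,
$$r(\mathbf a,\mathbf z)=\max\{w_ja_j\varphi(z_j):a_jz_j=\max_ka_kz_k\}.$$
This function is bounded and upper semicontinuous on $Q\times Q$.

*Step 1: a Lipschitz majorant.* The functions
$$F_k(\mathbf a,\mathbf z)=\frac1k+\max_{\mathbf a',\mathbf z'\in Q}\big\{r(\mathbf a',\mathbf z')-k\|(\mathbf a,\mathbf z)-(\mathbf a',\mathbf z')\|_1\big\}$$
are $k$-Lipschitz, exceed $r$ strictly, and decrease to $r$. The compact sets $\{\mathbf z:\int F_k\,dP\ge\rho_0+\varepsilon\}$ are nested and have empty intersection, so one of them is empty. Call the corresponding function $F$, and its Lipschitz constant $\Gamma$.

Approximate $P$ by a measure $P'$ with finitely many atoms, whose coordinates and masses are positive rationals. A fine enough approximation gives

$$\int F(\mathbf a,\mathbf z)\,dP'\le\rho_0+2\varepsilon\ \text{ for all }\mathbf z\in Q,\qquad U_{P'}\ge1-\varepsilon .\tag{9}$$

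Let $|P'|$ be its total mass. Apply Lemma 8.1 with $\delta=\varepsilon/(K+\Gamma|P'|)$, which fixes $L$.

*Step 2: the scale parameter.* Consider an atom $\mathbf a$ and numbers $z_{jl}\in[0,1]$, for $j\le K$ and $l\le L$. Let $\bar z_j=\max_lz_{jl}$, and let $N_\mu$ be the $\mu$-norm of the array $(a_jz_{jl})$. We claim that for all large $\mu$, and all such data,

$$\sum_{j,l}w_ja_j\varphi(z_{jl})\Big(\frac{a_jz_{jl}}{N_\mu}\Big)^{\mu-1}\le F(\mathbf a,\bar{\mathbf z}).\tag{10}$$

The left side is read as zero if $N_\mu=0$.

Suppose not. Take violations with $\mu\to\infty$, with a fixed atom, and with convergent $z_{jl}$. By Hölder's inequality, the factors $(a_jz_{jl}/N_\mu)^{\mu-1}$ sum to at most $(KL)^{1/\mu}$, which tends to one.

If all the limits of the $z_{jl}$ are zero, the left side of (10) tends to zero. Otherwise, the factor tends to zero for every entry that does not maximize $a_jz_{jl}$ in the limit. Each remaining entry has, in the limit, $z_{jl}=\bar z_j$ and $w_ja_j\varphi(z_{jl})\le r(\mathbf a,\bar{\mathbf z})$.

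In both cases the upper limit of the left side is at most $r(\mathbf a,\bar{\mathbf z})<F(\mathbf a,\bar{\mathbf z})$. This contradicts the continuity of $F$. Fix an integer $\mu\ge2$ for which (10) holds.

*Step 3: the instance.* Discard the elements of $\Omega$ that lie in no listed set. Create a product $(j,\omega)$ for each $j\le K$ and $\omega\in\Omega$, with sensitivity $1/w_j$ and $c=d=0$.

For each atom $\mathbf a$, fix an index $j(\mathbf a)$ maximizing $w_ja_j$. Draw $S_{j(\mathbf a)}$ from $\mathcal H$ and every other $S_j$ from $\mathcal M$, independently. Define

$$G^\circ(\mathbf y)=\sum_{\mathbf a}P'(\mathbf a)\ \mathbb E\Big[\Big(\sum_j\sum_{\omega\in S_j}(a_jy_{j\omega})^\mu\Big)^{1/\mu}\Big].$$

Let $G=\xi G^\circ$, where $\xi=\varepsilon/(KL|P'|)$. Writing out the expectation gives a CNL model with polynomially many nests, each with at most $KL$ products. At the prices $x_{j\omega}=w_jt_{j\omega}$,

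$$\Pi=\frac{\xi R_{G^\circ}(\mathbf t)}{1+\xi G^\circ(e^{-\mathbf t})}.$$

For $\mathbf t\ge\mathbf 0$, the denominator is at most $1+\varepsilon$. Each nest then contributes its weight times the left side of (10) to $R_{G^\circ}$, where unused entries $z_{jl}$ are set to zero.

*Step 4: satisfiable formulas.* Let $T$ be as in Lemma 8.1(i). Set $t_{j\omega}=1$ for $\omega\in T$, and let the other entries tend to infinity.

With probability at least $1-K\delta\ge1-\varepsilon$, the set $S_{j(\mathbf a)}$ meets $T$ and no other $S_j$ does. The left side of (10) for such a nest is, in the limit, at least $w_{j(\mathbf a)}a_{j(\mathbf a)}/e$. All other nests contribute non-negatively. By (9),
$$\Pi^*\ge\frac{\xi(1-\varepsilon)^2}{1+\varepsilon}\ge(1-3\varepsilon)\xi .$$

*Step 5: unsatisfiable formulas.* Raising the negative entries of $\mathbf t$ to zero removes the negative terms of $R_{G^\circ}$. It does not decrease the other terms, since $G^\circ_{ik}\le0$ for $i\ne k$. So it suffices to bound $R_{G^\circ}(\mathbf t)$ for $\mathbf t\ge\mathbf 0$.

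Put $\bar z_j=\max_{\omega\in S_j}e^{-t_{j\omega}}$, with $\bar z_j=0$ if $S_j$ is empty. By (10),
$$R_{G^\circ}(\mathbf t)\le\sum_{\mathbf a}P'(\mathbf a)\,\mathbb E F(\mathbf a,\bar{\mathbf z}).$$

For $\theta\ge0$, the event $\bar z_j>\theta$ says that $S_j$ meets $\{\omega:e^{-t_{j\omega}}>\theta\}$. By Lemma 8.1(ii), the distribution functions of $\bar z_j$ under $\mathcal H$ and under $\mathcal M$ differ by at most $\delta$. The two variables lie in $[0,1]$, so they can be coupled with expected distance at most $\delta$.

Drawing $S_{j(\mathbf a)}$ from $\mathcal M$ therefore changes $\mathbb EF(\mathbf a,\bar{\mathbf z})$ by at most $\Gamma\delta$. After this change, the law of $\bar{\mathbf z}$ no longer depends on $\mathbf a$, and (9) applies. Thus
$$R_{G^\circ}(\mathbf t)\le\rho_0+2\varepsilon+\Gamma\delta|P'|\le\rho_0+3\varepsilon,$$
and $\Pi^*\le(\rho_0+3\varepsilon)\xi$. ∎

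To prove Theorem 1.1(ii), take a type model that nearly attains the infimum in Definition 2.3. The choices of the types do not depend on $\mathbf w$. Moving the $w_j$ to nearby rationals, with ratio still at most $\kappa$, thus changes $R_P$ and $U_P$ by factors arbitrarily close to one. Now apply Theorem 8.2. The profit of any proposed prices can be approximated in polynomial time, so an algorithm with a ratio above $\rho(\kappa)$ would decide satisfiability.

The second row of Table 1 follows in the same way from Theorem 7.1 and Corollary 6.2.

## 9 Conclusions

We have determined the worst-case approximability of unconstrained GEV pricing, with the no-purchase option in its own nest, for every bound on the ratio of the price sensitivities. Any difference between the sensitivities makes the problem hard to approximate beyond some constant. That constant is close to one for moderate ratios, and a search over one parameter attains it when $\kappa\le3+2\sqrt2$.

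Two questions remain. We conjecture that $\rho(\kappa)=e^{-C(\kappa)}$ for every $\kappa$, which would follow from a version of Theorem 7.1 with more than two products. Also, our hard instances have large scale parameters and a small total purchase probability. The best ratio under a prescribed bound on the scale parameters may be higher, and we have not determined it.

## Appendix A: Proof of Lemma 8.1

A *Label Cover* instance consists of a simple bipartite graph on $V\cup V'$ and a map $\pi_{vv'}:[\Lambda]\to[\Lambda]$ for each edge. A labeling satisfies an edge if $\pi_{vv'}$ sends the label of $v$ to the label of $v'$. For every $\delta_0>0$ there are a $\Lambda$ and a polynomial-time reduction from satisfiability with the following properties [2, 27]. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $\delta_0$ of them.

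Let $k=\lceil2/\delta\rceil$ and $\eta=1/k^2$. Choose $N$ with $(1-\eta)^N\le\delta/2$, and put $\delta_0=\delta/(k^2N^2)$. Let $\Omega=V\times[\Lambda]$.

Both distributions first draw $v'$ with probability proportional to its degree, and then $k$ independent uniform neighbors $v_1,\dots,v_k$. Write $\pi_i=\pi_{v_iv'}$, and define the blocks
$$B_{il}=\{(v_i,a):\pi_i(a)=l\}.$$

- Under $\mathcal H$, independently for each $l$, choose one $i$ uniformly and add $B_{il}$ to $S$.
- Under $\mathcal M$, independently for each $l$, add all of $B_{1l},\dots,B_{kl}$ to $S$ with probability $1/k$.
- Under both, independently for each $i$ and $a$, also add $(v_i,a)$ with probability $\eta$.

Then $|S|\le L=k\Lambda$, and the distributions can be listed in polynomial time.

Suppose that a labeling satisfies all edges, and let $T\subset\Omega$ be its graph on $V$. The blocks meeting $T$ are exactly the $B_{il}$ for which $l$ is the label of $v'$. So $S$ always meets $T$ under $\mathcal H$. Under $\mathcal M$ it does so with probability at most $1/k+k\eta\le\delta$.

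Now suppose that the formula is unsatisfiable. Fix $T$, let $T_v=\{a:(v,a)\in T\}$, and condition on $v',v_1,\dots,v_k$. If some $|T_{v_i}|\ge N$, then $S$ avoids $T$ with probability at most $\delta/2$ under both distributions. If the sets $\pi_i(T_{v_i})$ are pairwise disjoint, then under both distributions $S$ avoids $T$ with probability exactly

$$(1-1/k)^{\sum_i|\pi_i(T_{v_i})|}\,(1-\eta)^{\sum_i|T_{v_i}|}.$$

In the remaining case, two of the sets $T_{v_i}$ have size below $N$ and intersecting projections. Let $p$ be the probability that this happens for $i=1,2$.

Label each $v$ with a uniform element of $T_v$, or arbitrarily if $T_v$ is empty. Label each $v'$ with the projected label of a uniform neighbor. This satisfies an expected fraction of at least $p/N^2$ of the edges, so $p\le N^2\delta_0$. The remaining case therefore has probability at most $\binom k2N^2\delta_0\le\delta/2$. The two probabilities in (ii) differ by at most $\delta$. ∎

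## Appendix B: Two Examples

**Example B.1 (Failure of concavity).** Place two products in one nest, with $b_1\ne b_2$, zero costs and $d_i=1+b_i+\ln b_i$. Let $p_1,p_2$ be the market shares, and $q=p_1+p_2$. Then
$$y_i=(p_i/q)^{1/\mu}\,\frac q{1-q}.$$
As $\mu\to\infty$, the profit converges pointwise to
$$\sum_i\frac{p_i}q\,\Pi_i(q),\qquad\text{where}\quad\Pi_i(q)=qw_i\Big(d_i-\ln\frac q{1-q}\Big).$$

Each $\Pi_i$ has maximum 1, attained only at $q_i=b_i/(1+b_i)$. The limit thus equals 1 at $(q_1,0)$ and at $(0,q_2)$, and is smaller at their midpoint. It is continuous at these points, so it is not concave on the set of positive shares. Hence the profit is not concave for large $\mu$, however close $b_1$ is to $b_2$.

**Example B.2 (Constant markups).** Take $w_j=\kappa^{j/n}$ for $j=1,\dots,n$, with $c=d=0$ and the MNL generating function
$$G(\mathbf y)=\frac\xi n\sum_j\frac{y_j}{w_j}.$$
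As $\xi\to0$, $\Pi^*/\xi\to1/e$. A common price $x>0$ earns at most
$$\frac\xi n\sum_j\frac x{w_j}e^{-x/w_j}\le\xi\Big(\frac1{\ln\kappa}+\frac1{en}\Big),$$
by comparing the sum with the integral of a unimodal function. No constant-markup rule can therefore guarantee more than $e/\ln\kappa$.
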